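# Variance Benchmarking versus Direct Estimation under Normal Errors and an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained Bayes estimator expands the Bayes estimates of small area means until their dispersion equals the posterior expected dispersion of the true means. The expansion gives back part of the gain from shrinkage, and it is natural to ask whether it can give back all of it. We answer this question for normal sampling errors with known covariance matrix and an arbitrary proper prior, measuring accuracy by the total mean squared error (MSE) under that prior. Let $n$ be the number of areas minus the number of linear constraints. When the loss and the constraints are weighted by the sampling precision, the constrained Bayes estimator improves on the direct estimator for every prior if and only if $n\ge4$. For each $n\ge4$, the supremum over priors of the fraction of the gain that is lost is exactly $n^2/\{4(n-2)^2\}$, which decreases to $1/4$. For general weights whose effective dimension $\nu$ is at least 6, the fraction is less than $(\nu+2)^2/\{4(\nu-2)^2\}$. The results are non-asymptotic and are applied to the Fay-Herriot model.

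*Key words and phrases:* Benchmarking, constrained Bayes, direct estimator, Fay-Herriot model, Hardy inequality, hierarchical Bayes, mean squared error, small area estimation, Stein identity.

## 1 Introduction

Model-based estimators of small area means, such as those of Fay and Herriot (1979), are used because they are more accurate than the direct survey estimators. Taken as an ensemble, however, Bayes estimates are less dispersed than the means they estimate. Louis (1984) and Ghosh (1992) corrected this by requiring the sample mean and variance of the estimates to match the posterior expectations of the same quantities for the true means. Datta, Ghosh, Steorts and Maples (2011) and Kubokawa (2012) extended the method to general benchmarks. Kubokawa (2012) also raised the concern that the variance constraint may defeat the purpose of shrinkage. He showed in normal linear mixed models that it increases the MSE of the empirical best linear unbiased predictor (EBLUP) in the first order, and he proposed weaker constraints for this reason.

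The purpose of shrinkage would really be defeated if the benchmarked estimator were worse than the direct one. We therefore ask how large a fraction of the gain over the direct estimator the variance constraint can consume. Earlier work does not seem to address this question. Ghosh, Kim and Kim (2004), Kubokawa (2012) and Steorts and Ghosh (2013) gave asymptotic expansions of the MSE of benchmarked estimators under normal priors. Kubokawa and Strawderman (2013) obtained exact dominance results under linear constraints. The closest results are due to Jaffe, Ignatiadis and Sen (2025, Corollary 3.5 and Lemma 3.6), who constrain the unconditional mean and covariance matrix of an estimator under a general prior. They showed that this at most doubles the Bayes risk and that, in the scalar case, the resulting estimator is no worse than an unbiased one. The factor two gives no comparison with the direct estimator when the gain is small. Moreover, the constraint of Louis and Ghosh is imposed on each data set, and we shall see that the scalar result does not carry over to it. Instead there is a critical dimension, which is four rather than the three of the Stein phenomenon.

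In Section 2, we define the gain from shrinkage and the cost of benchmarking for normal errors with known covariance matrix and any proper prior. In Section 3, we show for precision weights that the supremum of the ratio of cost to gain is $n^2/\{4(n-2)^2\}$ when the residual dimension $n$ is at least 4, and exceeds one when $n\le3$. We also give a bound for general weights of effective dimension at least 6. Section 4 treats the Fay-Herriot model, and Section 5 contains concluding remarks. The bounds are proved in the appendix.

## 2 Constrained Bayes Estimators

### 2.1 Model and constraints

Let the $N\times1$ vector $y$ of direct estimators follow the model

$$y=\theta+\epsilon,\qquad \epsilon\sim\mathcal N_N(0,R),\qquad\theta\sim\pi,\tag{2.1}$$

where $\theta$ and $\epsilon$ are independent, $R$ is known and positive definite, and $\pi$ is any probability distribution on $\mathbb R^N$. This includes the linear mixed model $\theta=X\beta+Zv$ with normal or non-normal random effects, in which $\beta$ and the parameters of the distribution of $v$ are known or have proper priors. No moments of $\pi$ are assumed. Posterior moments always exist, and we write $\hat\theta^B=E[\theta|y]$.

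For a known positive definite matrix $\Omega$, put $\|a\|_\Omega^2=a'\Omega a$ and

$$MSE(\pi,\hat\theta)=E[\|\hat\theta-\theta\|_\Omega^2],$$

the expectation being taken under (2.1). Let $W$ be an $N\times L$ matrix of rank $L<N$, and let

$$n=N-L,\qquad H=W(W'\Omega W)^{-1}W'\Omega,\qquad P_\Omega=\Omega(I-H).$$

We consider the mean and variance constraints

$$\text{(C1)}\quad W'\Omega\hat\theta=t_1(y),\qquad\qquad\text{(C2)}\quad\hat\theta'P_\Omega\hat\theta=E[\theta'P_\Omega\theta|y].$$

Throughout, $t_1(y)$ is either the posterior benchmark $W'\Omega\hat\theta^B$ or the direct benchmark $W'\Omega y$. The right side of (C2) equals $b^2+V$, where

$$b=\{(\hat\theta^B)'P_\Omega\hat\theta^B\}^{1/2},\qquad V=\mathrm{tr}\,[P_\Omega\,\mathrm{Cov}(\theta|y)].$$

By Theorem 2.1 of Kubokawa (2012), the constrained Bayes estimators under (C1) alone and under both constraints are, respectively,

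$$\begin{aligned}
\hat\theta^{CB1}&=(I-H)\hat\theta^B+W(W'\Omega W)^{-1}t_1(y),\\
\hat\theta^{CB2}&=\frac{\sqrt{b^2+V}}{b}(I-H)\hat\theta^B+W(W'\Omega W)^{-1}t_1(y).
\end{aligned}\tag{2.2}$$

If $b=0$, we read $(I-H)\hat\theta^B/b$ as a fixed vector of unit $\Omega$-norm in the range of $I-H$.

### 2.2 Gain from shrinkage and cost of benchmarking

Define the gain and the cost by

$$G(\pi)=E[(y-\hat\theta^B)'P_\Omega(y-\hat\theta^B)],\qquad C(\pi)=E\big[(\sqrt{b^2+V}-b)^2\big].\tag{2.3}$$

Also let $G_0(\pi)=E[\|H(y-\hat\theta^B)\|_\Omega^2]$ for the posterior benchmark, and $G_0(\pi)=0$ for the direct benchmark. All three are finite, since $y-\hat\theta^B=E[\epsilon|y]$, $\mathrm{Cov}(\theta|y)=\mathrm{Cov}(\epsilon|y)$ and $C(\pi)\le E[V]$.

**Proposition 2.1** *For either benchmark,*

$$\begin{aligned}
MSE(\pi,y)-MSE(\pi,\hat\theta^{CB1})&=G(\pi)+G_0(\pi),\\
MSE(\pi,\hat\theta^{CB2})-MSE(\pi,\hat\theta^{CB1})&=C(\pi).
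\end{aligned}$$

**Proof.** Since $H$ is an $\Omega$-orthogonal projection, every estimator satisfies

$$MSE(\pi,\hat\theta)=MSE(\pi,\hat\theta^B)+E[\|H(\hat\theta-\hat\theta^B)\|_\Omega^2]+E[\|(I-H)(\hat\theta-\hat\theta^B)\|_\Omega^2].$$

Apply this to $y$, $\hat\theta^{CB1}$ and $\hat\theta^{CB2}$. ■

It is shown in Section A.1 that $G(\pi)>0$. The quantity of interest is

$$\rho=\sup_\pi C(\pi)/G(\pi),\tag{2.4}$$

where the supremum is over all proper priors.

## 3 Comparison with the Direct Estimator

### 3.1 Precision weights

We first take $\Omega=R^{-1}$, the choice made in the numerical studies of Kubokawa (2012). The lower bounds on $\rho$ come from hierarchical normal models with centered random effects,

$$\theta=W\beta+(I-H)v,\qquad v|\psi\sim\mathcal N_N(0,\psi R),\qquad\beta\sim\mathcal N_L(0,\tau(W'R^{-1}W)^{-1}),\tag{3.1}$$

where $\beta$ is independent of $(v,\psi)$ and $\psi$ has a proper, possibly degenerate, prior.

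**Theorem 3.1** *Assume the model* (2.1) *and $\Omega=R^{-1}$.*

(i) *If $n\ge4$, then*
$$\rho=\frac{n^2}{4(n-2)^2},$$
*and $C(\pi)<\rho\,G(\pi)$ for every proper prior $\pi$.*

(ii) *If $n=3$, then $9/4\le\rho\le15/2$.*

(iii) *If $n\le2$, then $\rho=\infty$.*

*These statements remain true when the supremum in* (2.4) *is restricted to priors of the form* (3.1).

An informal explanation of the constant is as follows. For a widely spread prior, $V$ is close to $n$, so the cost is about $(n^2/4)E[1/\theta'P_\Omega\theta]$. The gain is a Fisher information, by the identity of Brown (1971), and Hardy's inequality bounds it below by about $(n-2)^2E[1/\theta'P_\Omega\theta]$. The difficulty is that $V$ is random and may be unbounded for a general prior, while the constant leaves no room for an error term.

**Corollary 3.1** *Assume the model* (2.1) *and $\Omega=R^{-1}$, and take either benchmark. If $n\ge4$, then for every proper prior,*

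$$MSE(\pi,y)-MSE(\pi,\hat\theta^{CB2})>\Big\{1-\frac{n^2}{4(n-2)^2}\Big\}\big\{MSE(\pi,y)-MSE(\pi,\hat\theta^{CB1})\big\}\ge0.$$

*If $n\le3$, then $MSE(\pi,\hat\theta^{CB2})>MSE(\pi,y)$ for some prior of the form* (3.1).

**Proof.** By Proposition 2.1, $MSE(\pi,y)-MSE(\pi,\hat\theta^{CB2})=G+G_0-C$, so the first assertion follows from Theorem 3.1(i). Under (3.1), $G$ and $C$ do not depend on $\tau$, and $G_0\le L/(1+\tau)$; see Section A.1. For $n\le3$, choose the prior of $\psi$ so that $C>G$, and then take $\tau$ large. ■

### 3.2 General weights

For general $\Omega$, let $\lambda_{\max}$ be the largest eigenvalue of $P_\Omega R$, and define the effective dimension

$$\nu=\mathrm{tr}\,[P_\Omega R]/\lambda_{\max}.$$

Ratios of this type appear in the minimaxity conditions of Bock (1975). We have $\nu\le n$, with equality when $\Omega=R^{-1}$.

**Theorem 3.2** *Assume the model* (2.1). *For every $\Omega$, $\rho\ge1/4$. If $\nu\ge6$, then for every proper prior,*

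$$C(\pi)<\frac14\Big(\frac{\nu+2}{\nu-2}\Big)^2G(\pi),\tag{3.2}$$

*and hence $MSE(\pi,\hat\theta^{CB2})<MSE(\pi,y)$ for either benchmark.*

Thus $\rho=1/4+O(\nu^{-1})$ as $\nu\to\infty$, uniformly in $R$, $\Omega$ and $W$.

**Example 3.1 (weakened variance constraint)** The Bayes version of the weakened constraint of Kubokawa (2012) replaces the right side of (C2) by $b^2+N^{-r}V$ for $0\le r\le1$. The function $s\mapsto(\sqrt{b^2+sV}-b)^2$ is convex and vanishes at zero, so the cost of this constraint is at most $N^{-r}C(\pi)$. The upper bounds in both theorems then hold with the additional factor $N^{-r}$. ■

## 4 Applications to the Fay-Herriot Model

Consider $N=k$ areas with $R=D=\mathrm{diag}(d_1,\ldots,d_k)$, and a single mean constraint with $W=(1,\ldots,1)'$. Then $n=k-1$. The linking model for $\theta$ may be any proper distribution.

### 4.1 Numerical values of the bounds

For $\Omega=D^{-1}$, Theorem 3.1 gives the values in Table 1, whatever the $d_i$ are. Five areas are necessary and sufficient for the constrained Bayes estimator to beat the direct estimator under every prior. The simulation and the data example of Kubokawa (2012) have $k=15$ and $k=47$. With these numbers of areas, the constrained Bayes estimator always keeps more than 65% and 72% of the gain, respectively.

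Table 1: The supremum $\rho$ of the ratio of cost to gain for $\Omega=D^{-1}$

| $k$ | 2, 3 | 4 | 5 | 6 | 10 | 15 | 47 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\rho$ | $\infty$ | $\ge2.25$ | 1 | 0.694 | 0.413 | 0.340 | 0.273 | 0.25 |

For $\Omega=I$, we have $\nu\ge(k-1)\bar d/\max_id_i$, where $\bar d$ is the average of the $d_i$. In pattern (a) of that simulation, each of the variances 0.7, 0.6, 0.5, 0.4, 0.3 occurs three times. Then $\nu=10$, and (3.2) gives $C<(9/16)G$. Pattern (b) has $\nu=3.92$ and is not covered by (3.2).

### 4.2 An example with four areas

Let $k=4$ and $\Omega=D^{-1}$, and let $\psi$ in (3.1) have an inverse gamma prior with shape parameter $a_0$. By (A.17) with $\alpha=a_0+3/2$, as the scale parameter of this prior tends to infinity,

$$\liminf C/G\ge\frac{3(2a_0+5)}{4(2a_0+3)}.$$

The right side exceeds one for $a_0<3/2$. For such shapes, with the scale and $\tau$ large, the constrained Bayes estimator is worse than the direct estimator although the model is correctly specified.

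## 5 Concluding Remarks

We have compared the cost of the variance constraint with the gain from shrinkage, for normal errors and all proper priors. The cost can be of the first order, as Kubokawa (2012) found, but in high effective dimension it is at most about a quarter of the gain. Under precision weights it can exceed the gain exactly when $n\le3$.

The results concern the total MSE under the prior from which the estimator is constructed. They do not cover the MSE of a single area, or the constrained EBLUP with plugged-in parameter estimates. We have not determined the exact value of $\rho$ for $n=3$, and we do not claim that the condition $\nu\ge6$ is the best possible.

## A Appendix

### A.1 Canonical form and lemmas

We use a canonical form similar to that of Kubokawa and Strawderman (2013). Choose an $n\times N$ matrix $\Gamma$ with

$$\Gamma'\Gamma=P_\Omega/\lambda_{\max},\qquad\Gamma R\Gamma'=\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_n).$$

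Then $0<\lambda_i\le1$ and $\sum_i\lambda_i=\nu$. If $\Omega=R^{-1}$, then $P_\Omega R$ is idempotent and $\Lambda=I$.

Put $x=\Gamma y$, $\eta=\Gamma\theta$, $z=\Gamma\epsilon$ and $x_0=W'R^{-1}y$. The map $y\mapsto(x,x_0)$ is one-to-one. Since $\Gamma W=0$, the vector $z$ is independent of $(\theta,x_0)$. Conditionally on $x_0$, we thus have the canonical model

$$x=\eta+z,\qquad z\sim\mathcal N_n(0,\Lambda),\qquad\eta\text{ independent of }z.\tag{A.1}$$

In this model, let

$$T=\|z\|^2,\quad\xi=E[z|x],\quad m=E[T|x],\quad b=\|x-\xi\|,\quad V=m-\|\xi\|^2,\quad\kappa=\sqrt{b^2+V}-b,$$

and let $G=E[\|\xi\|^2]$ and $C=E[\kappa^2]$. The quantities in (2.3) are $\lambda_{\max}$ times the averages of these $G$ and $C$ over $x_0$. Conversely, every prior in (A.1) is obtained by taking $\Gamma\theta$ and $W'R^{-1}\theta$ independent. It is therefore enough to work in (A.1). If $f$ is the marginal density of $x$, then $\xi=-\Lambda\nabla f/f$, so $G>0$.

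Under (3.1), $\eta|\psi\sim\mathcal N_n(0,\psi I)$, and $\eta$ is independent of $x_0$. The vector $(W'R^{-1}W)^{-1/2}x_0$ is an observation with standard normal errors of a $\mathcal N_L(0,\tau I)$ mean. This gives $G_0=L/(1+\tau)$ for the posterior benchmark.

**Lemma A.1 (Stein identity)** *If $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and $F(x)$ and its first derivatives have finite second moments, then*

$$E[\xi'F(x)]=E[z'F(x)]=E[\mathrm{div}\{\Lambda F(x)\}].$$

This is the identity of Stein (1981), applied conditionally on $\eta$.

**Lemma A.2** *In the model* (A.1),

$$4C\le E[m^2/\|x\|^2]\le E[T^2/\|x\|^2].\tag{A.2}$$

*If $\nu>2$, then*

$$G\ge(\nu-2)^2E[1/\|x\|^2].\tag{A.3}$$

**Proof.** Since $V=2b\kappa+\kappa^2$,

$$m=2b\kappa+\kappa^2+\|\xi\|^2\ge2\kappa(b+\|\xi\|)\ge2\kappa\|x\|.$$

This and Jensen's inequality give (A.2). The bound (A.3) is the familiar James-Stein bound. For $a>0$ and $F=(\nu-2)x/(\|x\|^2+a)$, we have $\mathrm{div}(\Lambda F)\ge(\nu-2)^2/(\|x\|^2+a)\ge\|F\|^2$. Use $G\ge E[2\xi'F-\|F\|^2]$ and Lemma A.1, and let $a\to0$. ■

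From here to the end of Section A.3, let $\Lambda=I$, and put

$$Y=T-n,\qquad h=E[Y|x]=m-n,\qquad\sigma^2=\mathrm{Var}(T|x),\qquad Q=E[Y^2|x]=\sigma^2+h^2.$$

For a polynomial $p$, differentiation of Bayes' formula gives $\nabla E[p(z)|x]=E[\nabla p(z)|x]-\mathrm{Cov}(z,p(z)|x)$. Hence $\xi$, $h$ and their derivatives have moments of all orders, and

$$\mathrm{div}\,\xi=\|\xi\|^2-h,\qquad\|\nabla h\|=\|2\xi-\mathrm{Cov}(z,T|x)\|\le2\|\xi\|+\sigma\sqrt V.\tag{A.4}$$

We introduce an auxiliary variable $A\sim\chi^2_2$, independent of $(\eta,z)$, and put

$$u=\|x\|^2+A.$$

The pair $(T+A,u)$ can be represented as $(\|\tilde z\|^2,\|\tilde\eta+\tilde z\|^2)$, where $\tilde z\sim\mathcal N_{n+2}(0,I)$ and $\tilde\eta=(\eta',0,0)'$. In particular, $E[T^lu^{-p}]<\infty$ for $l\ge0$ and $0\le2p<n+2$.

Let $E_A$ denote expectation over $A$ alone. Integration by parts gives $E_A[g(A)]=g(0)+2E_A[g'(A)]$. Taking $g=u^{-1}$ and $g=Au^{-3}$, we get for $x\ne0$

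$$\|x\|^{-2}=E_A[u^{-1}+2u^{-2}],\qquad E_A[6Au^{-4}]=E_A[(2-A)u^{-3}].\tag{A.5}$$

**Lemma A.3** *If $n\ge4$, then $E[T^lu^{-2}]\le E[(\chi^2_{n+2})^l]\,E[u^{-2}]$ for $l\ge0$.*

**Proof.** The function $\|\cdot\|^{-4}$ is superharmonic on $\mathbb R^{n+2}$, so its mean over a sphere centered at $\tilde\eta$ is nonincreasing in the radius. Hence $E[u^{-2}|T+A]$ is nonincreasing in $T+A$, and its covariance with $(T+A)^l$ is nonpositive. Finally, $T\le T+A$. ■

As in James and Stein (1961), we use the representation $\|x\|^2\sim\chi^2_J$, where $J=n+2K$ and, given $\eta$, $K$ is Poisson with mean $\|\eta\|^2/2$. For a function $a$ on $\{n,n+2,\ldots\}$, define

$$\mathcal Da(j)=j\{a(j+2)-a(j)\}+(j-n)\{a(j-2)-a(j)\},$$

where the second term is omitted at $j=n$.

**Lemma A.4** *Let $g=g(\|x\|^2,A)\ge0$ and $\bar g(j)=E[g(\chi^2_j,A)]$. If $\bar g$, $\mathcal D\bar g$ and $\mathcal D^2\bar g$ are bounded, then*

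$$E[g]=E[\bar g(J)],\qquad E[Yg]=E[\mathcal D\bar g(J)],\qquad E[Y^2g]=E[(\mathcal D^2+4\mathcal D+2n)\bar g(J)].$$

**Proof.** The standard normal density $\phi$ of $z$ satisfies $Y\phi=\Delta\phi$ and $Y^2\phi=(\Delta^2+4\Delta+2n)\phi$. It thus suffices to show that $\Delta_\eta E[a(J)|\eta]=E[\mathcal Da(J)|\eta]$ for bounded $a$. On functions of $\mu=\|\eta\|^2/2$, the Laplacian is $2\mu\partial_\mu^2+n\partial_\mu$. The claim follows from the Poisson identities $\partial_\mu E[a(J)|\eta]=E[a(J+2)-a(J)|\eta]$ and $\mu E[a(J)|\eta]=E[Ka(J-2)|\eta]$. ■

For $n\ge3$, write

$$e(j)=\frac1{j(j-2)},\qquad e_1(j)=\frac{e(j)}{j+2},\qquad t=j-n,\qquad\delta=\frac{j-n}{j-4},$$

with $\delta=0$ at $j=n$. Given $J=j$, $u\sim\chi^2_{j+2}$ is independent of $A/u$, which has mean $2/(j+2)$. This gives the following values.

| $g$ | $\lVert x\rVert^{-2}$ | $u^{-2}$ | $Au^{-2}$ | $Au^{-3}$ |
|---|---|---|---|---|
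| $\bar g(j)$ | $1/(j-2)$ | $e(j)$ | $2/\{j(j+2)\}$ | $2e_1(j)$ |

Directly from the definition of $\mathcal D$,

$$\mathcal D\frac1{j-2}=-\frac{2(1-\delta)}{j-2},\qquad\mathcal De=4e\Big(\delta-\frac j{j+2}\Big),\qquad\mathcal De_1=6e_1\Big(\delta-\frac j{j+4}\Big).\tag{A.6}$$

### A.2 The sharp upper bound

By (A.2), the upper bound in Theorem 3.1(i) is a consequence of the following theorem.

**Theorem A.1** *Let $\Lambda=I$, $n\ge4$ and $c=n^2/(n-2)^2$. Then $E[m^2/\|x\|^2]<cG$ for every proper prior.*

We first reduce it to a comparison of two terms of order $u^{-2}$.

**Lemma A.5** *Under the assumptions of Theorem A.1, let*

$$U=\nabla h+(n-4)h\,x/u,\qquad S=2h^2+\|U\|^2/(4c),$$

$$B(j)=4n(n-3)+\frac{4n}{j+2}\Big\{\frac{(n+2)t}{n-2}+12+3(n-10)\delta+\frac{12(n-2)}{j+4}\Big\}.\tag{A.7}$$

*Then*

$$cG-E[m^2/\|x\|^2]\ge E[B(J)e(J)]-E[Su^{-2}].\tag{A.8}$$

**Proof.** Let $F=(n-2)x/u$, a shrinkage function of the form used by Stein (1956), and let $\zeta=\xi-F$. We apply Lemma A.1 for fixed $A>0$ and then average over $A$. Since

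$$\mathrm{div}F=\frac{(n-2)^2}u+\frac{2(n-2)A}{u^2},\qquad\|F\|^2=\frac{(n-2)^2}u-\frac{(n-2)^2A}{u^2},$$

we have

$$G=E[\|\zeta\|^2]+(n-2)^2E[u^{-1}]+(n^2-4)E[Au^{-2}].\tag{A.9}$$

Next, by (A.4),

$$\mathrm{div}\,\zeta-\xi'\zeta=\zeta'F+\|F\|^2-\mathrm{div}F-h=\zeta'F-n(n-2)Au^{-2}-h.$$

Lemma A.1 applied to $h\zeta/u$ says that $E[(h/u)(\mathrm{div}\,\zeta-\xi'\zeta)+\zeta'\nabla(h/u)]=0$. Therefore

$$E[h^2/u]=-n(n-2)E[hAu^{-3}]+E[\zeta'U/u].\tag{A.10}$$

Also, by (A.5) and $m=n+h$,

$$E[m^2/\|x\|^2]=n^2E[u^{-1}+2u^{-2}]+2nE[h/\|x\|^2]+E[h^2/u]+2E[h^2u^{-2}].$$

Substitute (A.10) here, use $\zeta'U/u\le c\|\zeta\|^2+\|U\|^2/(4cu^2)$, and subtract the result from $c$ times (A.9). The terms in $\|\zeta\|^2$ and $u^{-1}$ cancel. Hence the left side of (A.8) is at least

$$c(n^2-4)E[Au^{-2}]-2n^2E[u^{-2}]-2nE[Y/\|x\|^2]+n(n-2)E[YAu^{-3}]-E[Su^{-2}].$$

By Lemma A.4 and (A.6), the first four terms sum to $E[B(J)e(J)]$ with

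$$B(j)=\frac{8n^2t}{(n-2)(j+2)}+4nj(1-\delta)+\frac{12n(n-2)}{j+2}\Big(\delta-1+\frac4{j+4}\Big).$$

Since $(j-4)\delta=t$, we have $j(1-\delta)=(n-3)+(3-4\delta)$ and $(3-4\delta)(j+2)=3n+6-t-24\delta$. This gives the form (A.7). ■

**Proof of Theorem A.1.** We show that the right side of (A.8) is positive. Recall that $E[u^{-2}]=E[e(J)]$. By Lemma A.4,

$$E[Qu^{-2}]=E[q(J)e(J)],\qquad\text{where }q=(\mathcal D^2e+4\mathcal De)/e+2n.$$

By (A.4) and the Cauchy-Schwarz inequality,

$$\|\nabla h\|^2\le m(4+\sigma^2),\qquad\|U\|^2\le\{m+(n-4)^2/u\}(4+Q).\tag{A.11}$$

For $\gamma>0$, we have $\gamma m\le2+\gamma^2m^2/8$ and $4m^2\sigma^2\le(m^2+\sigma^2)^2\le E[T^4|x]$. Therefore

$$2h^2+\gamma m\sigma^2\le2Q+\frac{\gamma^2}{32}E[T^4|x].\tag{A.12}$$

**[1] Case of $n=4$.** Here $U=\nabla h$ and $4c=16$. From (A.11) and (A.12) with $\gamma=1/16$,

$$S\le2Q+m/4+E[T^4|x]/8192.$$

The first and fourth moments of $\chi^2_6$ are 6 and 5760, and $6/4+5760/8192<3$. By Lemma A.3, it suffices to show that $B(j)-2q(j)>3$ for all $j$.

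From (A.6), $\mathcal De(4)=-1/3$, and $\mathcal De=8e_1$ for $j\ge6$. Hence

$$\mathcal D^2e(4)=\frac32,\qquad\mathcal D^2e(6)=-\frac9{10},\qquad\mathcal D^2e(j)=\frac{192\,e(j)}{(j+2)(j+4)}\quad(j\ge8).$$

This gives $q(4)=28/3$ and $q(6)=-48/5$, while $B(4)=56$ and $B(6)=104/5$. So the inequality holds at $j=4,6$. For $j\ge8$,

$$q(j)=8+\frac{32}{j+2}+\frac{192}{(j+2)(j+4)},\qquad B(j)=16+\frac{16}{j+2}\Big(3j-18+\frac{24}{j+4}\Big),$$

and thus $B(j)-2q(j)=16(3j-22)/(j+2)\ge16/5>3$.

**[2] Case of $n=5$.** The expression in braces in (A.7) is positive at $t=0$, and exceeds $14/3+12-15>0$ for $t\ge2$. Thus $B(j)>40$.

We have $1/(4c)=0.09$ and $\|U\|^2\le\frac32\|\nabla h\|^2+3h^2\|x\|^2u^{-2}$. From (A.11) and (A.12) with $\gamma=0.135$,

$$S\le2Q+0.54\,m+0.00057\,E[T^4|x]+0.27\,Q\|x\|^2u^{-2}.\tag{A.13}$$

For the first term, let $e_2=e/(j-4)$. Then $\mathcal De=8e_1-4e_2$ and $\mathcal De_2=6e_2\{1/(j-6)+2/(j+2)\}$. With (A.6), these give

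$$q(j)=10+\frac{16(j-10)}{(j-4)(j+2)}+\frac{96(j-12)}{(j-4)(j+2)(j+4)}-\frac{24}{(j-4)(j-6)}.$$

So $q(5)=250/21$, $q(j)<10$ for $j=7,9$, and $q(j)<10+16/13+96/195$ for $j\ge11$. In all cases $q(j)<12$.

For the last term, the density of $A$ is at most $1/2$, so $E_A[\|x\|^2u^{-4}]\le\|x\|^{-4}/6$. For $g=\|x\|^{-4}$,

$$\bar g=\frac1{(j-2)(j-4)},\qquad\mathcal D\bar g=\frac{4\bar g}{j-6},\qquad\mathcal D^2\bar g=\frac{72\bar g}{(j-6)(j-8)}.$$

Therefore

$$\frac{(\mathcal D^2+4\mathcal D+10)\bar g}{e}=\frac j{j-4}\Big\{10+\frac{16}{j-6}+\frac{72}{(j-6)(j-8)}\Big\}.$$

This equals 90 at $j=5$, is negative at $j=7$, and decreases from 70.8 for $j\ge9$. Hence $E[Q\|x\|^2u^{-4}]\le15E[u^{-2}]$.

The first and fourth moments of $\chi^2_7$ are 7 and 9009. By (A.13) and Lemma A.3,

$$E[Su^{-2}]\le(24+3.78+5.14+4.05)E[u^{-2}]<40E[u^{-2}].$$

**[3] Case of $n\ge6$.** We show that

$$B(j)>4n(n-3)+24\ge E[Su^{-2}]/E[u^{-2}].\tag{A.14}$$

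For the first inequality, note that $6(j+2)/n\le t+8$. It is thus enough that the expression in braces in (A.7) exceeds $t+8$. Put $s=t/(n-2)$. Since $3(n-10)\ge-12$ and $1-\delta=(n-4)/(n-4+t)\ge1/(1+2s)$, that expression is at least

$$t+4s+\frac{12}{1+2s}+\frac{12(n-2)}{j+4}.$$

If $s\ge2$, this exceeds $t+8$. If $s<2$, then $j+4<3n$, so the last term exceeds 1, while $4s+12/(1+2s)\ge2\sqrt{24}-2>7$.

For the second inequality, define the tilted expectation $E_*[\,\cdot\,]=E[\,\cdot\,u^{-2}]/E[u^{-2}]$, and let

$$\ell=E_*[z'x/u\,|\,T,\eta,A],\qquad\ell_1=E_*[\eta'x/u\,|\,T,\eta,A],\qquad\ell_2=E_*[A/u\,|\,T,\eta,A].$$

These sum to one. For fixed $A$, the function $u^{-2}$ is superharmonic in $x$, because $\Delta u^{-2}=-4nu^{-3}+24\|x\|^2u^{-4}\le0$. Hence its mean over the direction of $z$ is nonincreasing in $\|z\|$. This mean is a symmetric function of $\|z\|$ and $\|\eta\|$, so it is also nonincreasing in $\|\eta\|$. The derivatives of its logarithm with respect to $\log\|z\|$ and $\log\|\eta\|$ are $-4\ell$ and $-4\ell_1$. It follows that

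$$\ell\ge0,\qquad\ell_2\ge0,\qquad\ell+\ell_2\le1.\tag{A.15}$$

Let $\varphi=\varphi(T)$ be a polynomial with derivative $\dot\varphi$. Apply the Stein identity, given $(\eta,A)$, to $\varphi zu^{-2}$ and to $\varphi xu^{-3}$. For the latter, use $\mathrm{div}(xu^{-3})=(n-6)u^{-3}+6Au^{-4}$ and the second identity in (A.5). We obtain

$$E_*[Y\varphi]=E_*[2T\dot\varphi-4\ell\varphi],\qquad(n-4)E_*[\varphi/u]=E_*[(\ell+\ell_2)\varphi-2\ell\dot\varphi].\tag{A.16}$$

Write $q_*=E_*[Y^2]=E_*[Q]$. The first identity with $\varphi=1,Y,Y^2$, together with (A.15), gives

$$E_*[Y]\le0,\qquad q_*=2n+E_*[(2-4\ell)Y]\le2n+2\sqrt{q_*},\qquad E_*[Y^3]\le4E_*[TY]\le4q_*.$$

Thus $\sqrt{q_*}\le1+\sqrt{2n+1}\le n/2+2$, and $q_*\le3n+4$. The second identity with $\varphi=4+Y^2$ gives

$$(n-4)E_*[(4+Q)/u]\le4+q_*+4\sqrt{q_*}\le5n+16.$$

We also have $hQ\le E[TY^2|x]$. This is trivial if $h\le0$. If $h>0$, it follows from

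$$m\,E[TY^2|x]\ge(E[TY|x])^2=(Q+nh)^2\ge Q(h^2+nh)=mhQ.$$

Consequently $E_*[mQ]\le E_*[Y^3+2nY^2]\le(2n+4)q_*$. Moreover, $E_*[m]\le n$. By (A.11),

$$E_*[\|U\|^2]\le4n+(2n+4)(3n+4)+(n-4)(5n+16)=13n^2-2(n-4)(n-6)\le13n^2.$$

Therefore

$$E_*[S]\le6n+8+\frac{13}4(n-2)^2=4n(n-3)+24-\frac{(n-6)(3n-2)}4.$$

This proves (A.14) and completes the proof. ■

### A.3 Lower bounds and small dimensions

**Lemma A.6** *Let $\Lambda=I$. Let $p$ be a positive probability density on $\mathbb R^n$ which is bounded and has bounded continuous derivatives up to the second order. Suppose that $\int|\Delta p|<\infty$ and $\mathcal I(p)=\int\|\nabla p\|^2/p<\infty$. If $\eta=s\eta_1$ and $\eta_1$ has density $p$, then*

$$\liminf_{s\to\infty}\frac CG\ge\Phi(p):=\frac{n^2}{4\,\mathcal I(p)}\int\frac{p(w)}{\|w\|^2}\,dw.$$

**Proof.** Let $p_s$ be the density of $\eta$, and let $f=p_s*\phi$. Differentiating either factor of the convolution, we get

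$$\xi=-\frac{\nabla f}f=-E\Big[\frac{\nabla p_s(\eta)}{p_s(\eta)}\Big|x\Big],\qquad h=\frac{\Delta f}f=E\Big[\frac{\Delta p_s(\eta)}{p_s(\eta)}\Big|x\Big].$$

Hence $G\le\mathcal I(p)/s^2$ and $E[|h|]\le s^{-2}\int|\Delta p|$. It follows that $V=n+h-\|\xi\|^2\to n$ and $b/s\to\|\eta_1\|$ in probability. Thus

$$s\kappa=\frac{sV}{\sqrt{b^2+V}+b}\to\frac n{2\|\eta_1\|}$$

in probability. Fatou's lemma applied to $s^2C$ finishes the proof. ■

**Proof of Theorem 3.1.** For $n\le2$, take $p=\phi$. Then $\Phi(p)=\infty$, which proves (iii).

For $n\ge3$, $\alpha>(n-2)/2$ and $\omega>0$, take

$$p(w)\propto(1+\|w\|^2)^{-\alpha}\exp(-\omega\|w\|^2)\propto\int_0^\infty a^{\alpha-1}\exp\{-a-(a+\omega)\|w\|^2\}\,da.$$

This is a scale mixture of normal densities, so it and its dilations arise from (3.1). The ratio $\Phi(p)$ does not depend on the normalizing constant. Without that constant, both integrands in $\Phi(p)$ are bounded, uniformly in $\omega$, by a multiple of the integrable function $\|w\|^{-2}(1+\|w\|^2)^{-\alpha}$. By dominated convergence,

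$$\lim_{\omega\to0}\Phi(p)=\frac{n^2}{16\alpha^2}\,\frac{\mathrm{Beta}(n/2-1,\alpha+1-n/2)}{\mathrm{Beta}(n/2+1,\alpha+1-n/2)}=\frac{n(\alpha+1)}{4(n-2)\alpha}.\tag{A.17}$$

When $\alpha>n/2$, Lemma A.6 applies with $\omega=0$ itself, and $\psi$ is then inverse gamma with shape $\alpha-n/2$. Letting $\alpha$ decrease to $(n-2)/2$ in (A.17) shows that $\rho\ge n^2/\{4(n-2)^2\}$. Together with Theorem A.1, this proves (i) and the lower bound in (ii).

Finally, let $n=3$ and $\bar g=1/(j-2)$. Since $T^2=Y^2+6Y+9$, Lemma A.4 gives $E[T^2/\|x\|^2]=E[(\mathcal D^2+10\mathcal D+15)\bar g(J)]$, where

$$(\mathcal D^2+10\mathcal D+15)\bar g=\Big\{15+\frac{20}{j-4}+\frac{24}{(j-4)(j-6)}\Big\}\bar g.$$

The factor in braces equals $3$, $11$ and $89/3$ at $j=3,5,7$, and decreases thereafter. By Lemma A.2, $4C\le30E[1/\|x\|^2]\le30G$. ■

### A.4 General weights

**Proof of Theorem 3.2.** For the lower bound, take $\eta\sim\mathcal N_n(0,\psi\Lambda)$. Then $G=\nu/(1+\psi)$, $V=\psi G$ and $E[b^2]=\psi^2G$. Since $\kappa^2$ is convex in $b^2$ for fixed $V$, Jensen's inequality gives $C/G\ge\psi(\sqrt{\psi+1}-\sqrt\psi)^2$. This tends to $1/4$ as $\psi\to\infty$.

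Now let $\nu\ge6$. By Lemma A.2, (3.2) follows if we show for each fixed $\eta$ that

$$E[T^2/\|x\|^2]<(\nu+2)^2E[1/\|x\|^2].\tag{A.18}$$

We use $\|x\|^{-2}=\frac12\int_0^\infty\exp(-s\|x\|^2/2)\,ds$. Put $M(s)=E[\exp(-s\|x\|^2/2)]=M_0(s)\exp\{-\Theta(s)\}$, where

$$M_0(s)=\prod_i(1+s\lambda_i)^{-1/2},\qquad\Theta(s)=\frac12\sum_i\frac{s\eta_i^2}{1+s\lambda_i}.$$

Let $E_s$ be the expectation tilted by $\exp(-s\|x\|^2/2)$. Under $E_s$, the $z_i$ are independent and normal, with variances and squared means

$$v_i=\frac{\lambda_i}{1+s\lambda_i}\in\Big[\frac{\lambda_i}{1+s},\frac1{1+s}\Big],\qquad a_i=s^2v_i^2\eta_i^2.$$

With $v=\sum_iv_i$ and $a=\sum_ia_i$,

$$E_s[T^2]=(v+a)^2+2\sum_iv_i^2+4\sum_ia_iv_i\le\nu^2+\frac{2\nu}{1+s}+\Big(2\nu+\frac4{1+s}\Big)a+a^2.\tag{A.19}$$

A dot now denotes differentiation in $s$. We have

$$a\le\sum_i\frac{a_i}{\lambda_i}\le2s^2\dot\Theta,\qquad\dot M_0=-\frac v2M_0,\qquad4s-s^2v\le\Psi(s):=\frac{4s-2s^2}{1+s}\le2,$$

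where the last chain uses $v\ge6/(1+s)$. All integrals below are over $[0,s_0]$ for finite $s_0$. For a smooth function $g\ge0$, integrate by parts and drop the nonpositive boundary term to get

$$\int2s^2\dot\Theta\,gM\,ds\le\int(\Psi g+2s^2\dot g)M\,ds.\tag{A.20}$$

Taking $g=1$ gives $\int aM\,ds\le\int\Psi M\,ds$.

Next take $g=\sum_i\lambda_ia_i\le a$. By the Cauchy-Schwarz inequality, $a^2\le2s^2\dot\Theta g$. Also $2s^2\dot g=4s\sum_ia_iv_i\le4sa/(1+s)$. Hence (A.20) gives

$$\int a^2M\,ds\le\int\Big(2+\frac{4s}{1+s}\Big)aM\,ds.$$

Substituting this into the integral of (A.19) makes the total coefficient of $a$ equal to $2\nu+6$. Therefore

$$\int E_s[T^2]M\,ds\le\int\Big\{\nu^2+\frac{2\nu}{1+s}+(2\nu+6)\Psi\Big\}M\,ds.$$

The expression in braces equals

$$(\nu+2)^2-\frac{(4\nu+12)s^2-(4\nu+20)s+2\nu+4}{1+s}.$$

The quadratic in the numerator has discriminant $16(13-\nu^2)<0$, so it is positive. Letting $s_0\to\infty$ proves (A.18), and hence (3.2). The last assertion of the theorem follows from Proposition 2.1, because $\nu+2\le2(\nu-2)$ for $\nu\ge6$. ■
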